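# Estimating One Coefficient from a Fixed Sketch: Near-Tight Bounds for Sparse Signals in White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sketch with $\tilde O(k)$ measurements estimates any one coefficient of a signal to within $1/\sqrt k$ times the norm of its tail, by reading a single measurement. We ask what this costs when the matrix is fixed first and the large coefficients are chosen afterwards. Arbitrary tails then force $\Omega(n)$ measurements. We therefore take the signal in $\mathbb R^n$ to be an arbitrary $k$-sparse vector of norm at most 1, plus white Gaussian noise of expected energy 1.

For $n\ge4k^2$, accuracy $1/\sqrt k$ with a decoder that reads $q$ measurements takes
$$\tilde\Theta\big(k^{3/2}+k^2/q\big)$$
measurements. More generally, let $k\le m\le n/4$. The best accuracy obtainable from $q$ adaptively chosen linear combinations of $m$ fixed measurements is $1/\sqrt m+k/m+\sqrt{k/(mq)}$, up to factors polylogarithmic in $n$ in the accuracy and the two resources. The lower bounds hold for every real matrix. The matching matrices come from the probabilistic method.

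As a consequence, consider sparse linear regression with unit Gaussian noise, $m$ samples and $n\ge2m$ columns of norm at most $\sqrt m$. No fixed design allows every coefficient to be estimated at rate $1/\sqrt m$, uniformly over $k$-sparse vectors, unless $k=O(\sqrt m\log k)$.

## 1 Introduction

Fix an orthonormal dictionary $\Psi$ for $\mathbb R^n$, and let $\theta=\Psi\mathbf A$ be the coefficients of a signal $\mathbf A$. Compressed Sensing [4, 10] replaces $\Psi$ by a short dictionary $\Psi'=T\Psi$, where $T$ has $m\ll n$ rows, and works from the measurements $y=T\theta$. Think of $\theta$ as a *head* of at most $k$ coefficients plus a *tail*.

Cormode and Muthukrishnan [9] build their instance-optimal algorithm on one primitive, which goes back to [6]. Given $i$, it estimates $\theta_i$ to within $\|\text{tail}\|_2/\sqrt k$. This is the accuracy needed to decide which coefficients matter, and a bound on the total error of a reconstruction does not supply it. Its cost depends on which parts of the signal may be chosen with knowledge of $T$.

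- *Neither part.* A random $T$ with $\tilde O(k)$ rows suffices, and each estimate reads one measurement.
- *Both parts.* Then $\Omega(n)$ rows are needed, by the null space argument of Cohen, Dahmen and DeVore [8].
- *The head only.* The matrix is built once, the information-bearing coefficients are arbitrary, and the tail is ambient noise.

This paper concerns the third case. Two features valued in [9] meet here: one transform that serves all inputs, and a decoder that estimates a coefficient directly, without pursuing all the others. The fixed transforms of [9] have size at least quadratic in $k$. Fixed matrices with $O(k\log n)$ rows do control the total error, so one might expect the extra cost to be removable.

We show that a polynomial cost is unavoidable and find its exponent. A decoder that reads polylogarithmically many measurements needs about $k^2$ rows. Reading more helps in exact proportion, until about $\sqrt k$ measurements are read. From then on about $k^{3/2}$ rows are needed, whatever the decoder does.

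## 2 The Coefficient Estimation Problem

Throughout, $k\ge2$, and $\tilde O,\tilde\Theta$ hide powers of $\log n$. Let
$$\mathcal H_k=\{h\in\mathbb R^n:\ |\mathrm{supp}\,h|\le k,\ \|h\|_2\le1\}.$$
The problem has three stages.

1. *Transform.* A real $m\times n$ matrix $T$ is fixed and made public.
2. *Encoding.* A head $h\in\mathcal H_k$ is chosen, and then a tail $g\sim N(0,I_n/n)$ is drawn. The measurements are $y=T\theta$ with $\theta=h+g$.
3. *Decoding.* Given $i$, a randomized decoder estimates $h_i$.

The noise model is that of [2]. The values $h_i$ and $\theta_i$ typically differ by only $O(1/\sqrt n)$. We judge a scheme by three attributes.

- *Size:* the number of rows of $T$.
- *Accuracy:* a number $\tau$ such that, for every $i$ and every $h\in\mathcal H_k$, the estimate is within $\tau$ of $h_i$ with probability at least $2/3$. The probability is over $g$ and the decoder's coins.
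- *Reconstruction cost:* the number of accesses to $y$. A *probe* reads one entry. A *linear query* returns any chosen linear combination of entries. Both may be adaptive.

| Source | Matrix | Signal | Size | Probes |
|---|---|---|---|---|
| [6, 9] | random | arbitrary, tail norm 1 | $\tilde O(k)$ | 1 |
| Hashing, as in [14, 17] | fixed | any $k$-sparse head + noise | $O(k^2\log n)$ | 1 |
| Debiasing, as in [19, 20] | fixed | any $k$-sparse head + noise | $\tilde O(k^{3/2})$ | all |
| Here | fixed | $\mathcal H_k$ + noise | $\tilde O(k^{3/2}+k^2/q)$ | $q$ |
| Here | any fixed | $\mathcal H_k$ + noise | $\Omega(k^{3/2}/\log k+k^2/q)$ | $q$ |

*Table 1: The cost of accuracy $1/\sqrt k$, for $n\ge4k^2$.*

Our results are governed by the quantity
$$\tau^*=\frac1{\sqrt m}+\frac km+\sqrt{\frac{k}{mq}}.$$
Its three terms are the effects of the noise, of fixing the matrix, and of limiting the decoder.

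- For $k\le m\le n$, accuracy $\tilde O(\tau^*)$ is attained with $\tilde O(m)$ rows, $\tilde O(q)$ probes and one linear query. Probes alone suffice when $q\le k^2/m$ or $q\ge\sqrt m$ (Theorem 1).
- For $k\le m\le n/4$, no scheme with $m$ rows and $q$ linear queries beats $\tau^*$ by more than a factor $O(\log k)$ (Theorem 2).
- Together these give the last two lines of Table 1 (Theorem 3).

**Earlier work.** The randomized approach of [6, 9] has been sharpened in both size and time [11, 16], but its guarantees require the signal to be independent of the matrix. Deterministic point queries [15, 17] have error proportional to the $\ell_1$ norm of the tail, which for white noise is of order $\sqrt n$. Chen, Li, Tian and Zhu [7] separate random from fixed matrices for coordinatewise error, with a $k^2$ lower bound in a model where the noise may also depend on the matrix. Our adversary has no control over the noise.

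In statistics, debiased estimators [19, 20] attain error $1/\sqrt m+k/m$ up to logarithms. Cai and Guo [3] show that the second term is necessary for Gaussian designs of unknown covariance. Javanmard and Montanari [13] remove it for suitable Gaussian designs of known covariance, when the signal is fixed before the design is drawn. Corollary 1 shows that it is present, up to a logarithm, for *every* normalized design with $n\ge2m$ once the guarantee must hold conditionally on the design. To our knowledge, both this statement and the tradeoff with $q$ are new.

Several tools are borrowed. The algorithm uses the bit tests of [9], the codes of [14], the bias correction of [19, 20], and sampling by magnitude in the manner of Indyk and Woodruff [12]. The lower bounds use moment matching [18], a sparsification in the spirit of Maurey's empirical method, and the treatment of adaptive measurements in [1].

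## 3 Our Algorithm

The decoder first forms a linear estimate of $h_i$. Its bias is a linear function of $h$ with known coefficients of size $\tilde O(1/\sqrt m)$. A debiased estimator would remove this bias by reconstructing all of $h$. We instead define a reconstruction implicitly, so that any one entry is cheap to compute, and estimate the bias by sampling its entries.

In this section $k\le m\le n$.

### 3.1 Building the Transform

The matrix $T$ is built from three components.

- **Separation maps.** For each level $\ell=0,\dots,\ell^*=\lfloor\log_4(m/k)\rfloor$, put $B_\ell=4^\ell k$. Take $D_\ell=\lceil m/B_\ell\rceil$ maps $[n]\to[B_\ell]$, and call their fibres *buckets*. Let $w=\lceil55+\ln n\rceil$. A bucket is *crowded* for a set $S$ if it contains more than $w$ elements of $S$.

- **Identification rows.** Let $d=\lceil\log_2n\rceil$, and let $p$ be a prime in $(2wd,4wd]$. Give each index $j$ a distinct $d$-bit label, and let $F_j\in\mathbb F_p[X]$ have these bits as its coefficients. Each bucket has $p^2$ *cells* $\{j\text{ in the bucket}:F_j(\alpha)=\beta\}$, for $\alpha,\beta\in\mathbb F_p$. For each cell we measure the sum of its coefficients. For each bit position we also measure the sums over the two parts into which that bit splits the cell.

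- **Estimation rows.** Take $D$ maps $\pi_r:[n]\to[B]$ and $D$ sign functions $\epsilon_r:[n]\to\{\pm1\}$. For all $r$ and $b$, measure $\sum_{\pi_r(j)=b}\epsilon_r(j)\theta_j$. The parameters are chosen later, subject to $B\le D\le n$ and $m\le DB\le4m$.

Each bucket has $O(\log^5n)$ identification rows. So $T$ has $\tilde O(m)$ rows, and its entries lie in $\{0,\pm1\}$.

**Lemma 1** (Few crowded buckets). *The maps of level $\ell$ can be chosen so that every bucket has size $O((n/B_\ell)\log n)$ and the following holds. For every $S$ with $|S|\le k$, the number of elements of $S$ in crowded buckets, summed over the $D_\ell$ maps, is at most $10k\ln n$.*

*Proof.* Choose the maps independently and uniformly. The size bound follows from the Chernoff bound.

By monotonicity we may assume $|S|=k$. For one map, let $N$ count the elements of $S$ in crowded buckets. If $N=x>0$, then $x>w$, and some $x$ elements lie in a set of $\lfloor x/w\rfloor$ buckets. Since $k\le B_\ell\le n$,
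$$\Pr[N=x]\le\Big(\frac{ek}x\Big)^xB_\ell^{x/w}\Big(\frac{x}{wB_\ell}\Big)^x\le\Big(\frac{e^2}w\Big)^x\le e^{-2x}.$$
Hence $\mathsf E\,e^N\le1+e^{-w}\le1+1/n$. There are at most $n$ maps, so the total count has exponential moment at most $e$. It exceeds $10k\ln n$ with probability at most $en^{-10k}$. A union bound over $S$ finishes the proof. □

For a target index $i$, define the $D\times n$ matrix $V$ by
$$V_{rj}=\epsilon_r(i)\epsilon_r(j)\mathbf 1[\pi_r(j)=\pi_r(i)]\quad(j\ne i),\qquad V_{ri}=0.$$
One probe of the estimation rows yields $Y_r=\theta_i+(V\theta)_r$. Let $G$ be the average of the rows of $V$. The average of the $Y_r$ is
$$\bar Y=h_i+\langle G,h\rangle+\big(g_i+\langle G,g\rangle\big).\tag{1}$$

**Lemma 2** (Interference). *The $\pi_r$ and $\epsilon_r$ can be chosen so that, for every $i$:*

*(a) every row of $V$ has $O((n/B)\log n)$ non-zero entries;*

*(b) $\|G\|_\infty\le\mu$, where $\mu=O(\log n/\sqrt m)$;*

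*(c) if $D=k$, then for all $h\in\mathcal H_k$ and $U\subseteq[D]$,*
$$\sum_{r\in U}|(Vh)_r|=\tilde O\big(\sqrt{k|U|/B}+\sqrt k\big).$$

*Proof.* Choose all values independently and uniformly. For fixed $i$, the $V_{rj}$ with $j\ne i$ are independent, symmetric, and non-zero with probability $1/B$. We use Bernstein's inequality: a sum of independent centred terms, each bounded by $b$ and with total variance $v$, has magnitude $O(\sqrt{vx}+bx)$ except with probability $2e^{-x}$.

Taking $x=O(\log n)$ gives (a). It also gives (b), because $D\ge\sqrt{DB}\ge\sqrt m$, and it shows that every column of $V$ has $O((D/B)\log n)$ non-zero entries.

For (c), first let $h$ be *flat*, meaning that it has $s\le k$ non-zero entries, all equal to $\pm1/\sqrt s$. Put $u=|U|\le k$. For fixed signs $\zeta_r$, the sum $\sum_{r\in U}\zeta_r(Vh)_r$ has variance at most $u/B$ and independent terms bounded by $1/\sqrt s$. There are at most $n(2n)^{u+s}$ choices of $i,h,U,\zeta$. Taking $x=O((u+s)\log n)$ gives, simultaneously for all choices and all $u,s$,
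$$\sum_{r\in U}|(Vh)_r|=O(\log n)\big(\sqrt{uk/B}+\sqrt k+u/\sqrt s\big).$$
By the column bound, the same sum is also $O(\log n)(k/B)\sqrt s$. The smaller of $u/\sqrt s$ and $(k/B)\sqrt s$ is at most their geometric mean $\sqrt{uk/B}$. This proves (c) for flat vectors.

Now let $h\in\mathcal H_k$ have sorted magnitudes $h_1^*\ge\dots\ge h_k^*\ge h_{k+1}^*=0$. It is a non-negative combination of flat vectors, with total weight
$$\sum_s(h_s^*-h_{s+1}^*)\sqrt s\le\sum_sh_s^*/\sqrt s\le\sqrt{1+\ln k}.$$
The triangle inequality gives (c). □

From now on $T$ is a fixed matrix satisfying both lemmas.

### 3.2 Estimating a Coefficient

Let $S=\mathrm{supp}\,h$. Put $a_\ell=C\log n/\sqrt{B_\ell}$, so that $a_{\ell-1}=2a_\ell$. Call $g$ *good* if it contributes at most $a_\ell/2$ in magnitude to every identification row of every level $\ell$. Each such contribution is Gaussian with variance $O(\log n/B_\ell)$. So for a large constant $C$, the tail is good with probability at least $0.99$. In Lemmas 3–5 we fix a good $g$.

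**Decoding a bucket of level $\ell$.** From each cell, read off a label by choosing in each bit position the part whose sum has larger magnitude. If the label belongs to an index of this bucket, that index is a candidate. Estimate each candidate by the median of the sums of its $p$ cells, and keep it if the estimate exceeds $a_\ell/2$ in magnitude. If more than $w$ candidates are kept, discard them all. Every index not kept gets the estimate 0.

**Lemma 3** (Bucket decoding). *A bucket yields at most $w$ non-zero estimates, each of magnitude at most $a_\ell$ plus the $\ell_1$ norm of $h$ on the bucket. If the bucket is not crowded, every index $j$ in it is estimated to within $a_\ell$ of $h_j$, and indices outside $S$ are estimated as 0.*

*Proof.* The first claim is immediate from the procedure.

Two indices share fewer than $d$ cells. So in an uncrowded bucket, fewer than $wd<p/2$ of the cells of $j$ contain an element of $S\setminus\{j\}$. The median is therefore within $a_\ell/2$ of $h_j$. Thus no index outside $S$ is kept, and the final discarding step does not occur.

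If $|h_j|>a_\ell$, every bit comparison is correct in a cell where $j$ is the only element of $S$. So $j$ is a candidate and is kept. Hence every index not kept has $|h_j|\le a_\ell$. □

**The implicit reconstruction.** The decoder picks one map at each level uniformly at random. Let $x^\ell\in\mathbb R^n$ be the vector that would result from decoding all buckets of the chosen map of level $\ell$. Define
$$f^0=x^0,\qquad f^\ell=f^{\ell-1}+\mathrm{clip}_{3a_\ell}(x^\ell-f^{\ell-1}),\qquad f=f^{\ell^*},$$
where $\mathrm{clip}_a$ truncates each coordinate to $[-a,a]$. Fine levels are accurate, but they have few maps and are easy to crowd. Clipping limits the damage they can do.

Let $N_\ell$ count the elements of $S$ in crowded buckets of the chosen map of level $\ell$. Lemma 1 gives $\mathsf EN_\ell=\tilde O(kB_\ell/m)$. Since $B_\ell\le m$ and $B_0=k$,
$$a_\ell\,\mathsf EN_\ell=\tilde O(k/\sqrt m),\qquad \mathsf E\sqrt{N_0}=\tilde O(k/\sqrt m).\tag{2}$$
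A crowded bucket contains more elements of $S$ than it yields non-zero estimates. So $x^\ell$ has at most $N_\ell$ non-zero entries in crowded buckets, and at most $k$ in all.

**Lemma 4** (Reconstruction error). $\mathsf E\|f-h\|_1=\tilde O(k/\sqrt m)$.

*Proof.* Suppose the buckets of $j$ are uncrowded at levels $0,\dots,\ell$. Then Lemma 3 and induction show that no clipping occurs at $j$, so $f_j^\ell=x_j^\ell$. Also, the levels from $\ell\ge1$ onwards move any coordinate by at most $6a_\ell$ in total.

Every index with $f_j\ne h_j$ is of one of four kinds.

- It lies in $S$ and is never in a crowded bucket. Its error is at most $a_{\ell^*}$.
- It lies in $S$ and is first in a crowded bucket at level $\ell\ge1$. Its error is at most $a_{\ell-1}+6a_\ell=8a_\ell$. There are at most $N_\ell$ such indices.
- It lies outside $S$, and $x_j^\ell$ is first non-zero at level $\ell\ge1$. Its bucket there is crowded, so there are at most $N_\ell$ such indices. Its error is at most $6a_\ell$.
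- It lies in $S\cup\mathrm{supp}\,x^0$ and in a crowded bucket of level 0. Its error is at most $|h_j|+|x_j^0|+3a_0$. There are at most $2N_0$ such indices.

On the crowded buckets of level 0, the $\ell_1$ norm of $h$ is at most $\sqrt{N_0}$, because $\|h\|_2\le1$. By Lemma 3, that of $x^0$ is at most $w\sqrt{N_0}+a_0N_0$. Summing over the four kinds,
$$\|f-h\|_1\le ka_{\ell^*}+14\sum_{\ell\ge0}a_\ell N_\ell+(w+1)\sqrt{N_0}.$$
Now apply (2) and $B_{\ell^*}>m/4$. □

**Lemma 5** (Sampling a linear function). *Given $\gamma\in[-1,1]^n$ and $q\ge1$, the decoder can estimate $\langle\gamma,h\rangle$ with $\tilde O(q)$ probes and expected absolute error $\tilde O(k/\sqrt m+\sqrt{k/q})$.*

*Proof.* Say that $j$ is *born* at the first level $\ell$ with $x_j^\ell\ne0$. An index that is never born has $f_j=0$. Let $Z_{\ell,b}$ be the sum of $\gamma_jf_j$ over the indices born at level $\ell$ in bucket $b$. Then $\langle\gamma,f\rangle=\sum_{\ell,b}Z_{\ell,b}$.

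Computing one $Z_{\ell,b}$ takes $\tilde O(1)$ probes. We decode that bucket, and for each of its at most $w$ outputs we decode the bucket containing it at every other level.

At each level, draw $q$ buckets independently and uniformly, and multiply the average of their $Z_{\ell,b}$ by $B_\ell$. Output the sum over levels. Given the chosen maps, this is an unbiased estimate of $\langle\gamma,f\rangle$.

To bound its deviation, write $f=f'+f''$, where $f'$ is the part born in crowded buckets of level 0. We have $\|f'\|_1\le w\sqrt{N_0}+4a_0N_0$. This part contributes at most $2\|f'\|_1$ to the expected absolute deviation, which by (2) is $\tilde O(k/\sqrt m)$ on average.

An entry of $f''$ born at level $\ell\ge1$ has magnitude at most $6a_\ell$. One born at level 0 has magnitude at most $|h_j|+4a_0$. Each $Z_{\ell,b}$ has at most $w$ terms, and at most $k$ indices are born at each level. By Cauchy–Schwarz, the variance due to $f''$ is at most
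$$\frac wq\Big(B_0(2+32ka_0^2)+36k\sum_{\ell\ge1}B_\ell a_\ell^2\Big)=\tilde O(k/q).$$
Finally, $|\langle\gamma,f-h\rangle|\le\|f-h\|_1$, and Lemma 4 applies. □

**Lemma 6** (Sampling the linear estimate). *Suppose $D=k$ and $q\le k$. Let $\hat Y$ be the average of $Y_r$ over $q$ independent uniform choices of $r$. Then, over these choices and $g$,*
$$\mathsf E|\hat Y-\bar Y|=\tilde O\big(1/\sqrt{qB}+1/\sqrt k\big).$$

*Proof.* By Lemma 2(a), each $(Vg)_r$ has variance $\tilde O(1/B)$. So the tail contributes $\tilde O(1/\sqrt{qB})$.

Split $Vh$ into its $u_0=\lceil k/q\rceil$ entries of largest magnitude and the rest. The first part contributes at most $2/k$ times its $\ell_1$ norm. By Lemma 2(c), this is $\tilde O(1/\sqrt{qB}+1/\sqrt k)$.

The same lemma bounds the $u$th largest magnitude by $\tilde O(\sqrt{k/(uB)}+\sqrt k/u)$. So the rest has squared norm $\tilde O(k/B+k/u_0)=\tilde O(k/B+q)$. The variance of its sample average is at most this quantity divided by $kq$, which is $\tilde O(1/(qB)+1/k)$. □

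**Theorem 1.** *Let $2\le k\le m\le n$ and $q\ge1$. There is a $\{0,\pm1\}$ matrix with $\tilde O(m)$ rows and a decoder of accuracy $\tilde O(\tau^*)$ on $\mathcal H_k$ that makes $\tilde O(q)$ probes and one linear query. If $q\le k^2/m$ or $q\ge\sqrt m$, the linear query is not needed.*

*Proof.* Take $D=B=\lceil\sqrt m\rceil$. Obtain $\bar Y$ by one linear query, or by $D$ probes if $q\ge\sqrt m$. Subtract $\mu$ times the estimate of Lemma 5 for $\gamma=G/\mu$.

The noise term in (1) has variance at most $1/n+\mu^2=\tilde O(1/m)$. For good $g$, the expected error in the correction is
$$\mu\cdot\tilde O\big(k/\sqrt m+\sqrt{k/q}\big)=\tilde O(\tau^*).$$
Since $g$ is good with probability $0.99$, Markov's inequality gives the stated accuracy.

If $q\le k^2/m$, take instead $D=k$ and $B=\lceil m/k\rceil\le k$, and use $\hat Y$ in place of $\bar Y$. In this range $q\le k$ and $1/k\le k/(mq)$. So the extra error given by Lemma 6 is also $\tilde O(\tau^*)$. □

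The decoder performs $\tilde O(q)$ arithmetic operations, given look-up tables for the maps, the signs and the vectors $G$. These tables have size polynomial in $n$ and depend only on the construction.

### 3.3 Heads of Unbounded Norm

At the two ends of the tradeoff, standard methods work for every $k$-sparse head, whatever its norm. We include the proofs for completeness.

**Lemma 7** (The two extremes). *Let the head be any $k$-sparse vector.*

*(a) If $n\ge8k$, accuracy $1/\sqrt k$ is attainable with $O(k^2\log n)$ fixed rows and one probe.*

*(b) If $Ck\log n\le m\le n$ for a large constant $C$, accuracy $\tilde O(1/\sqrt m+k/m)$ is attainable with $m$ fixed rows, by reading all of them.*

*Proof.* (a) Use estimation rows alone, now with $B=100k$ and $D=\Theta(k\log n)$. By the Chernoff bound we may assume that every two indices collide under at most a $2/B$ fraction of the maps. Output $Y_r$ for a random $r$. Another head index interferes with probability at most $1/50$. The noise has mean square at most $1/n+2/B\le0.15/k$. So the failure probability is below $1/3$.

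(b) With high probability, a random $\pm1/\sqrt m$ matrix $T$ has two properties. The off-diagonal entries of $T^\top T$ have magnitude $O(\sqrt{\log n/m})$, and $\|Tv\|_2^2\ge\|v\|_2^2/2$ for all $2k$-sparse $v$ [5]. Fix such a matrix. With probability at least $2/3$ we have $\|T^\top Tg\|_\infty\le\lambda$, where $\lambda=O(\log n/\sqrt m)$.

On this event there is a $k$-sparse $\hat h$ with $\|T^\top(y-T\hat h)\|_\infty\le\lambda$. Choose any such vector and put $v=\hat h-h$. Then
$$\|v\|_1^2\le2k\|v\|_2^2\le4k\langle v,T^\top Tv\rangle\le8k\lambda\|v\|_1.$$
The estimate $\hat h+T^\top(y-T\hat h)$ has error $(I-T^\top T)v+T^\top Tg$. Every coordinate of this error has magnitude at most $\lambda+O(k\lambda\sqrt{\log n/m})$. □

## 4 Lower Bounds for Fixed Transforms

The idea is that some column $i$ of $T$ is a combination of the other columns with total weight $O(\sqrt m)$. A dense vector can therefore imitate the coefficient at $i$ exactly. We replace that dense vector by a sparse random one in two ways. The first defeats decoders that make few queries, and the second defeats all decoders.

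**Lemma 8** (An imitable column). *Let $T$ have $m$ rows, and let $J$ be a set of $N\ge2m$ columns. There are $i\in J$ and $z\in\ker T$, supported on $J$, such that*
$$z_i=1,\qquad\sum_{j\ne i}z_j^2\le\frac{2m}N,\qquad\sum_{j\ne i}|z_j|\le\sqrt{2m}.$$

*Proof.* Let $Q$ be the orthogonal projection onto the kernel vectors supported on $J$. Its trace is at least $N-m$, so $Q_{ii}\ge1-m/N$ for some $i\in J$. Put $z=Qe_i/Q_{ii}$. Then $\|z\|_2^2-1=1/Q_{ii}-1\le2m/N$. The last bound follows by Cauchy–Schwarz. □

**Lemma 9** (Two priors). *Consider two random heads, independent of $g$, each lying in $\mathcal H_k$ with probability at least $0.9$. Suppose that their $i$th coordinates are constants differing by $t$, and that the decoder's two output distributions are within total variation distance $0.1$. Then its accuracy satisfies $\tau\ge t/2$.*

*Proof.* Otherwise the event that the output is within $\tau$ of the first constant has probability at least $0.6$ under the first prior, and at most $0.4$ under the second. □

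### 4.1 Decoders with Few Queries

**Lemma 10** (Cost of few queries). *If $k\le m\le n/2$, every scheme with $m$ rows and at most $q$ linear queries has $\tau\ge\frac12\sqrt{k/(2000mq)}$.*

*Proof.* Take $i$ and $z$ from Lemma 8 with $J=[n]$. Set
$$t^2=\frac k{2000mq},\qquad s^2=\frac1{25qn},\qquad x=te_i-tz.$$
Then $x_i=0$, $Tx=T(te_i)$ and $\|x\|_2^2\le2t^2m/n$.

The first prior is the constant head $te_i$. Under the second, the coordinates are independent. We put $h_j=0$ if $x_j=0$, and otherwise
$$h_j=\begin{cases}(x_j^2+s^2)/x_j&\text{with probability }x_j^2/(x_j^2+s^2),\\0&\text{otherwise.}\end{cases}$$
Thus $\xi=h-x$ has mean zero and covariance at most $s^2I$. Moreover,
$$\mathsf E|\mathrm{supp}\,h|\le\|x\|_2^2/s^2\le k/40,\qquad\mathsf E\|h\|_2^2\le t^2+ns^2\le0.05.$$
By Markov's inequality, $h\in\mathcal H_k$ with probability at least $0.9$.

Fix the decoder's coins. Each query is an inner product of $\theta$ with a vector in the row space of $T$. By orthogonalizing each query against the earlier ones and dropping redundant queries, we may take these vectors $v_1,v_2,\dots$ to be orthonormal.

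Let $\mathcal P_u$ be the law of the transcript when $\theta=u+g$. Given the past, the $r$th answer has law $N(\langle v_r,u\rangle,1/n)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathcal P_x\,\|\,\mathcal P_{x+\xi})=\frac n2\,\mathsf E_{\mathcal P_x}\sum_r\langle v_r,\xi\rangle^2.$$
The law $\mathcal P_x$ does not depend on $\xi$. So the average of the right side over $\xi$ is at most $nqs^2/2=1/50$.

By convexity and Pinsker's inequality, the distance between $\mathcal P_x$ and $\mathsf E_\xi\mathcal P_{x+\xi}$ is at most $0.1$. Since $\mathcal P_x=\mathcal P_{te_i}$, these are the transcript laws under the two priors. Average over the coins and apply Lemma 9. □

### 4.2 Unrestricted Decoders

A decoder that reads everything may detect the extra variance of the previous prior. If the variances are equalized, it may use higher moments. So we match many moments at once, while keeping the probability of a non-zero entry proportional to the shift being hidden.

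**Lemma 11** (Hiding a shift). *Let $L\ge1$ be an integer, let $b\in\mathbb R$, and put $\lambda=4L|b|$. There are random variables $X$ and $X'$, each non-zero with probability at most $\lambda$ and each with second moment at most $\lambda+b^2$, such that*
$$d_{TV}(X+b+Z,\;X'+Z)\le\lambda2^{-L}$$
*for every independent centred Gaussian $Z$ of variance at least 1.*

*Proof.* If $\lambda\ge1$, take $X=0$ and $X'=b$. So assume $\lambda<1$, which implies $|b|<1/4$.

Let $F$ be a polynomial of degree at most $L$, and let $\|F\|$ be its maximum magnitude on $[-\frac12,\frac12]$. Bernstein's polynomial inequality gives $|F'(x)|\le L\|F\|/\sqrt{1/4-x^2}$, which is at most $4L\|F\|$ for $|x|\le1/4$. Hence $|F(b)-F(0)|\le\lambda\|F\|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-\frac12,\frac12]$, of total absolute mass at most $\lambda$, such that
$$\int F\,d\nu=F(b)-F(0)\qquad\text{whenever }\deg F\le L.$$
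Taking $F=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $\kappa\le\lambda/2$. Define the two variables by
$$X+b\sim\frac{\delta_b+\nu^-}{1+\kappa},\qquad X'\sim\frac{\delta_0+\nu^+}{1+\kappa}.$$
Both $X$ and $X'$ lie in $[-1,1]$ and are non-zero with probability at most $\kappa$. This gives the bounds on their probabilities and second moments.

Let $\Delta_r$ be the difference between the $r$th moments of $X+b$ and $X'$. It vanishes for $r\le L$. For $r>L$,
$$|\Delta_r|\le|b|^r+\lambda2^{-r}\le2\lambda2^{-r}.$$

Extra noise cannot increase the distance, so let $Z$ be standard, with density $\varphi$. The Hermite expansion is $\varphi(y-x)=\varphi(y)\sum_rH_r(y)x^r/r!$, and $\mathsf E|H_r(Z)|\le\sqrt{r!}$. The series therefore converges absolutely in $L^1$, uniformly for bounded $x$, and
$$d_{TV}\le\frac12\sum_{r>L}\frac{|\Delta_r|}{\sqrt{r!}}\le\lambda2^{-L}.\qquad\square$$

**Lemma 12** (Cost of a fixed matrix). *Let $2\le k\le m\le n/4$ and $L=\lceil\log_2k\rceil$. Every scheme with $m$ rows has $\tau\ge1/(16\sqrt m)$ and $\tau\ge k/(1600Lm)$.*

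*Proof.* Let $P$ be the orthogonal projection onto the row space of $T$. Observing $T\theta$ is equivalent to observing $P\theta$. The trace of $P$ is at most $m$, so the set
$$J=\{j:P_{jj}\le2m/n\}$$
has at least $n/2\ge2m$ elements. Take $i$ and $z$ from Lemma 8 for this $J$.

By Pinsker's inequality, the observations under the heads $0$ and $te_i$ are within distance $t\sqrt{nP_{ii}}/2\le t\sqrt{m/2}$. Lemma 9 with $t=1/(8\sqrt m)$ gives the first bound.

For the second bound, set
$$s=\frac1{\sqrt{2m}},\qquad t=\frac k{800Lm}.$$
For each $j\in J\setminus\{i\}$, apply Lemma 11 with $b_j=tz_j/s$, independently over $j$. This gives $X_j$, $X_j'$ and $\lambda_j$, with
$$\sum_j\lambda_j\le4Lt\sqrt{2m}/s=k/100.$$
Define two random heads, both zero outside $J$, by
$$h_i=0,\quad h_j=sX_j;\qquad\qquad h_i'=t,\quad h_j'=sX_j'.$$

For either head, the probability of having $k$ or more non-zero entries outside $i$ is at most $0.01$. The expected squared norm is at most $2t^2+s^2k/100\le0.01$. So each head lies in $\mathcal H_k$ with probability at least $0.98$.

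Since $Pz=0$, replacing $h$ by $h+tz$ does not change the observation. The vector $h+tz$ agrees with $h'$ at $i$ and outside $J$. Its other coordinates are $s(X_j+b_j)$. We replace them by $sX_j'$ one at a time.

At the step for $j$, condition on all the other coordinates of the head. If $Pe_j=0$, nothing changes. Otherwise only the component of the observation along $Pe_j$ is affected, and the noise in that component is independent of the noise in the orthogonal ones. After shifting and rescaling, the component is $X_j+b_j+Z$ before the step and $X_j'+Z$ after it. Here $Z$ is Gaussian with variance $1/(s^2nP_{jj})\ge1$.

By Lemma 11 the step moves the law of the observation by at most $\lambda_j2^{-L}$. The total distance is at most $2^{-L}k/100\le0.01$, and Lemma 9 applies. □

Lemmas 10 and 12 together give the main lower bound.

**Theorem 2.** *Let $2\le k\le m\le n/4$ and $q\ge1$. For every real $m\times n$ matrix, every randomized decoder that makes at most $q$ adaptive linear queries has accuracy*
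$$\tau=\Omega\left(\frac1{\sqrt m}+\frac k{m\log k}+\sqrt{\frac k{mq}}\right)$$
*on $\mathcal H_k$. The first two terms hold with no restriction on the decoder.*

### 4.3 Consequences

**Theorem 3.** *Let $k$ exceed an absolute constant, let $n\ge4k^2$, and let $q\ge1$. The least size of a fixed matrix that permits accuracy $1/\sqrt k$ on $\mathcal H_k$ with at most $q$ probes is*
$$\Omega\big(k^{3/2}/\log k+k^2/q\big)\qquad\text{and}\qquad\tilde O\big(k^{3/2}+k^2/q\big).$$

*Proof.* For the lower bound we may assume $m\le k^2\le n/4$. Pad the matrix with zero rows to size $m'=\max(m,k)$. Theorem 2 gives the claimed bound for $m'$. For large $k$ this bound exceeds $k$, so $m'=m$.

For the upper bound, let the integer $\Lambda=\log^{O(1)}n$ bound the factors hidden in Theorem 1. Thus parameters $K\le M\le n$ and $Q\le K^2/M$ give at most $\Lambda M$ rows, at most $\Lambda Q$ probes, and
$$\tau^2\le\Lambda\Big(\frac1M+\frac{K^2}{M^2}+\frac K{MQ}\Big).$$

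If $q<\Lambda$, use Lemma 7(a). Otherwise take
$$K=7\Lambda k,\qquad Q=\min\big(\lfloor q/\Lambda\rfloor,\lfloor\sqrt K\rfloor\big),\qquad M=\lfloor K^2/Q\rfloor.$$
Then $M=\tilde O(k^{3/2}+k^2/q)$. If $M>n$, the identity matrix suffices. If $M\le n$, we obtain $\tau^2\le\Lambda(1+4+2)/K=1/k$ on $\mathcal H_K\supseteq\mathcal H_k$. □

The lower bounds also apply when the norm of the head is unrestricted. In that setting the error must scale with the tail alone, as in [9]. By Lemma 7, for $n\ge4k^2$ the optimal size is then $\tilde\Theta(k^2)$ with polylogarithmically many probes, and $\tilde\Theta(k^{3/2})$ with unrestricted decoding.

The proof of Lemma 12 also works when the noise is added after measurement.

**Corollary 1** (Fixed-design regression). *Let $k\ge2$ and $n\ge2m$. Let $T$ be any $m\times n$ matrix whose columns have norm at most $\sqrt m$, and observe $y=Th+\sigma Z$ with $Z\sim N(0,I_m)$. There is an index $i$ such that any estimator that is within $\tau$ of $h_i$ with probability at least $2/3$, for every $k$-sparse $h$, has*
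$$\tau\ge\frac{\sigma k}{1600\,m\lceil\log_2k\rceil}.$$

*Proof.* Use the priors of Lemma 12 with $J=[n]$, $s=\sigma/\sqrt m$ and $t=\sigma k/(800Lm)$. Again $\sum_j\lambda_j\le k/100$. At the step for $j$, the affected component is the one along $Te_j$. Its rescaled noise has variance $\sigma^2/(s^2\|Te_j\|_2^2)\ge1$. The rest of the proof is unchanged, and no bound on $\|h\|_2$ is needed. □

## 5 Concluding Remarks

For sparse signals in white noise, a fixed matrix can match a random one in total error, but it is polynomially more expensive for the error in a single coefficient. Theorem 3 determines this cost, up to logarithmic factors, for every number of probes.

Several questions remain.

- Theorem 1 assumes that the norm of the head is at most that of the noise. For unbounded heads we have matching bounds only at the two ends of the tradeoff.
- For $k^2/m<q<\sqrt m$, the decoder of Theorem 1 uses one linear query. We do not know whether probes alone attain $\tau^*$ throughout that range. Theorem 3 does not depend on this.
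- The matrices are not explicit, and we have not optimized the logarithms.
- The lower bounds use the noise. They leave open the probe cost of recovering one coefficient of an exactly sparse signal.
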